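\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breakable]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ENP}{\mathsf{E}^{\mathsf{NP}}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\pdeg}{pdeg}
\DeclareMathOperator{\prank}{prank}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\polylog}{polylog}

\title{Small Transformers are not rigid:\\
unconditional lower bounds for multi-layer encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
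The unconditional lower bound of Chen, Peng and Wu for multi-layer Transformers depends on the causal mask. They also identified an obstacle to removing the mask: a lower bound for encoders would give superlinear lower bounds for constant-depth circuits of symmetric gates, which were not known even at depth three.

We prove lower bounds that hold for every attention mask. Consider an $L$-layer Transformer on $n$ binary tokens that keeps $B$ bits per token, with arbitrary real attention parameters and arbitrary position-dependent MLPs. We show that over every field it has probabilistic degree $\widetilde O(B^4n^{1-2^{-L}})$ and probabilistic rank $2^{\widetilde O(B^4n^{1-2^{1-L}})}$. Hence every sufficiently rigid matrix is hard for small Transformers. In particular, one fixed function in $\ENP$ requires $B\ge n^{2^{-L-1}}/\polylog(n)$ at every depth $L$, even on average.

The same argument gives: (1) a lower bound of $n^{1+1/(2^{D-1}-1)}/\polylog(n)$ \emph{gates} for depth-$D$ circuits of symmetric and threshold gates; (2) a superlinear lower bound on the number of pause tokens; (3) a nearly linear lower bound on the length of chain of thought, even when the prompt is read bidirectionally.

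For the proof, we simulate a Transformer in a \emph{polling communication model} and eliminate its epochs from the last to the first, alternating between sums of characters and polynomials of low degree.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Transformer \cite{VSP17} alternates between attention, which moves information across positions, and MLPs, which process each position separately. In an \emph{encoder}, every position attends to every other one. In a \emph{decoder}, a causal mask hides the later positions. When a task is shown to be hard for decoders, it is therefore fair to ask whether the fault lies with attention or only with the mask. {\em What are the limits of a few layers of unrestricted attention?}

For one layer, communication complexity gives good answers \cite{SHT23,PNP24}. For several layers, one can derive limitations from conjectures about threshold circuits \cite{MS23} or massively parallel computation \cite{SHT24}. Chen, Peng and Wu \cite{CPW25} obtained an unconditional result: an $L$-layer decoder needs $n^{2^{-4L}}$ bits per token to compose $L$ functions given in a prompt of length $n$. Their proof places a crucial query at the end of the prompt, where almost no position can see it. Without the mask this bottleneck disappears, and an encoder solves their task with $O(\log L)$ layers.

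Making precise an observation of Hahn \cite{Hah20}, they also showed that encoders face a circuit lower bound barrier \cite[Appendix B]{CPW25}. A polynomial lower bound for $18$-layer encoders would imply an $n^{1+\Omega(1)}$ wire lower bound for depth-three circuits of symmetric gates, and for those circuits even $O(n)$ wires had not been ruled out. Recent work still lists this as an obstacle to lower bounds over a finite alphabet \cite{DYZ26}.

\paragraph{The size of a Transformer.} We write $H$ for the number of heads, $d$ for the head dimension and $p$ for the precision. As in \cite{SHT23,CPW25}, the \emph{size} is $B=Hdp$, the number of bits kept at each position, and a Transformer is \emph{small} if $B\le n^{o(1)}$. The MLPs are arbitrary functions and may differ from position to position. This is the setting in which the barrier was stated.

\subsection{Our result}

We prove a polynomial lower bound for every constant number of layers and every attention mask. Say that a model \emph{predicts} a Boolean function if it gives the correct value on more than a $\frac12+\frac1n$ fraction of the inputs in $\{0,1\}^n$. Recall that $\ENP$ is deterministic time $2^{O(n)}$ with an $\mathsf{NP}$ oracle.

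\begin{theorem}[Lower bound for multi-layer encoders]
\label{thm:main}
There is a Boolean function $f\in\ENP$ such that, for all sufficiently large even $n$ and all $L\ge1$, every $L$-layer Transformer on $n$ tokens that predicts $f$, with any attention mask, has
\[
Hdp\ \ge\ n^{2^{-L-1}}/\log^5 n .
\]
In particular, polylogarithmic size requires $(1-o(1))\log\log n$ layers.
\end{theorem}

The function $f$ is the rigid matrix of Huang and Viola \cite{HV21}. Our contribution is the following structure theorem, which applies to every function that a Transformer computes. Here $\pdeg_\varepsilon$ and $\prank_\varepsilon$ denote probabilistic degree and probabilistic rank with error $\varepsilon$; see Section~\ref{sec:pre}.

\begin{theorem}[Small Transformers are not rigid]
\label{thm:structure}
Let $G:\{0,1\}^n\to\{0,1\}$ be computed by an $L$-layer Transformer of size $B$ on $m$ positions, with any attention mask. Over every field and for every $\varepsilon\in(0,1/2]$,
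\[
\pdeg_\varepsilon(G)\le \kappa\cdot B^4\, m^{1-2^{-L}}
\qquad\text{and}\qquad
\log\prank_\varepsilon(G)\le \kappa\cdot B^4\, m^{1-2^{1-L}},
\]
where $\kappa=(L\log(mB/\varepsilon))^{O(1)}$.
\end{theorem}

Thus a small encoder of constant depth agrees on almost all inputs with a polynomial of degree $n^{1-\Omega(1)}$. We assume nothing about the norms of the weights, the smoothness of the MLPs or the sparsity of attention.

\paragraph{On the hard function.} A single MLP in our model is a table with up to $2^{2B}$ entries. At size $B=n^{\Omega(1)}$ there are doubly exponentially many Transformers, so time $2^{O(n)}$ does not suffice to diagonalize against them by enumeration. For the same reason, these Transformers need not have polynomial-size circuits, and a superpolynomial lower bound against $\TC^0$ would not by itself give Theorem~\ref{thm:main}.

Unlike the composition task of \cite{CPW25}, however, $f$ is not known to be computable in polynomial time, and we do not obtain a depth hierarchy for encoders. By Theorem~\ref{thm:structure}, a polynomial-time hard function would follow from any polynomial-time function of probabilistic degree $n^{1-o(1)}$ over any field.

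\subsection{Applications}
\label{sec:application}

Throughout, $f$ is the function of Theorem~\ref{thm:main} and $n$ is even and sufficiently large. The proofs are in Appendix~\ref{app:missing}.

\subsubsection*{Application 1: Symmetric and threshold circuits}

In view of the barrier, Theorem~\ref{thm:main} has to come with a circuit lower bound. Applying our method to circuits directly gives more than the barrier asks for, since we can count gates and leave the wiring unrestricted. A \emph{symmetric gate} computes any function of the number of ones on its input wires. A \emph{threshold gate} tests a linear inequality with arbitrary real weights.

\begin{corollary}[Superlinear gate lower bounds]
\label{cor:circuit}
Fix $D\ge2$, and consider circuits of depth $D$ with $n$ inputs and $s$ symmetric or threshold gates.\footnote{A symmetric gate may receive up to $n^2$ parallel wires, negated or not, from each of its predecessors.} Every such circuit has probabilistic degree at most $(n+s)^{1-2^{-D}}\polylog(n)$, with error $1/n$, over every field. If it predicts $f$, then
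\[
s\ \ge\ n^{1+\frac{1}{2^{D-1}-1}}\big/\polylog(n).
\]
\end{corollary}

At depth three this is $n^{4/3}/\polylog(n)$ gates, and so at least as many wires. It answers, for $\ENP$, the question about symmetric circuits discussed in \cite[Appendix B]{CPW25}.

\subsubsection*{Application 2: Pause tokens and repeated prompts}

A decoder escapes the bottleneck used in \cite{CPW25} if the prompt is repeated or followed by $n$ blank tokens, because many positions then see the whole input. Our lower bound survives both changes.

\begin{corollary}[Superlinear padding is necessary]
\label{cor:pause}
Fix $L\ge2$. Suppose a small $L$-layer Transformer predicts $f$ from a prompt of length $m$ that consists of input bits and pause tokens, in any fixed order and with any repetitions. Then $m\ge n^{1+1/(2^{L-1}-1)-o(1)}$.
\end{corollary}

\subsubsection*{Application 3: Limits of chain of thought}

The task of \cite{CPW25} becomes easy with $O(L)$ steps of chain of thought. Ours stays hard for nearly $n$ steps. This holds even if the prompt is encoded bidirectionally and each step feeds back a whole hidden state in place of a token.

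\begin{corollary}[Nearly linear chain of thought is necessary]
\label{cor:cot}
Fix $L\ge1$. A small $L$-layer Transformer with a prompt of length $n^{1+o(1)}$ needs $n^{1-o(1)}$ steps of chain of thought to predict $f$. If the size is $\polylog(n)$ and the prompt has length $n\polylog(n)$, it needs $n/\polylog(n)$ steps.
\end{corollary}

\subsection{Technique overview}

We first describe the communication model, and then explain why its protocols have low probabilistic rank. In this overview $\widetilde O$ hides polylogarithmic factors.

\subsubsection{The polling communication model}

There is one player for each of the $m$ positions. A player learns about the others through \emph{polls}: it puts a yes/no question to every player and is told only how many said yes. In each epoch, every player may run $C$ polls. At the end, a referee runs $T$ polls and announces the output.

One bit of the output of an attention head is the sign of a real sum with one term per position. A variant of Nisan's protocol for threshold gates \cite{Nis93} finds this sign with $\widetilde O(B)$ polls, however large the weights are. So one layer becomes one epoch with $C=\widetilde O(B^2)$, and the referee takes care of the last layer and of the chain of thought.

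In total the players receive far more than $n$ bits in a single epoch. There is no narrow cut to exploit, and our argument is algebraic.

\subsubsection{Eliminating epochs from the last to the first}

Any function of one poll has probabilistic degree $\widetilde O(\sqrt{m\log(1/\eta)})$ in the replies, where $\eta$ is the error \cite{AW15}. Composing these polynomials fails at once. A monomial in the states of $t$ players involves at least $t$ polls of the previous epoch. Treating them separately costs degree $t\sqrt m$, which is already trivial for $t=\sqrt m$.

We treat them together. Let $\omega$ be a root of unity of order larger than $m$, and call $\omega^{\sum_j c_j(X_j)}$ a \emph{character} of the players' views $X_1,\ldots,X_m$. We use two facts.
\begin{itemize}
\item Characters are closed under multiplication. Hence a monomial in $t$ views is \emph{exactly} a linear combination of $2^{\widetilde O(Ct)}$ characters of the previous epoch.
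\item A character depends on a single sum, no matter how many polls were multiplied to form it. So it still has probabilistic degree $\widetilde O(\sqrt{m\log(1/\eta)})$.
\end{itemize}
Suppose the output is a combination of $2^K$ characters. We approximate each of them with error well below $2^{-K}$, which costs degree only $\widetilde O(\sqrt{mK})$. We then expand each monomial into characters of the previous epoch. This removes one epoch and changes $K$ by the rule
\[
K\ \longmapsto\ \widetilde O\big(C\sqrt{mK}\big).
\]
Starting from $K=\widetilde O(T)$ and removing $R$ epochs, we reach $K=\widetilde O\big((C^2m)^{1-2^{-R}}T^{2^{-R}}\big)$. A character of the input bits is a matrix of rank one, so the probabilistic rank is at most about $2^K$.

\subsection{Related work}

\paragraph{Lower bounds for Transformers.} Our starting point is \cite{CPW25}, whose communication model has since been used to separate decoders from shallow quantum circuits \cite{ADKS26}. Our model keeps their idea that a player forgets the queries it has answered, and drops the order on the players. Other unconditional results restrict attention to be hard \cite{Hah20}, or use the limited number of parameters, through VC dimension \cite{DYZ26} or simulation by Turing machines (see \cite{TSSN26}). Those arguments do not apply to softmax attention with arbitrary MLPs.

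\paragraph{Lower bounds for threshold and symmetric circuits.} Parity requires $n^{1+2^{-O(D)}}$ wires in threshold circuits of depth $D$ \cite{IPS97}; see \cite{ZL26} for a recent sharpening. But parity is a single symmetric gate, so it says nothing about symmetric circuits. Communication arguments give bounds that are at most linear in $n$ on the number of gates \cite{Nis93,ROS94}. Superlinear gate bounds are known at small depth: about $n^{3/2}$ for depth-three majority circuits and a function in $\mathsf P$ \cite{KW16}, and $n^{2-o(1)}$ at depth two for $\ENP$ \cite{ACW16,Tam16}, recently raised to nearly $n^{5/2}$ for threshold gates \cite{CTW26}. We do not improve these. We know of no published superlinear gate bound for $\ENP$ against symmetric circuits of depth three or majority circuits of depth four.

\paragraph{Polynomials and rigidity.} Two earlier results are closest to ours. Alman and Williams \cite{AW17} showed that circuits of subquadratic size with two layers of threshold gates are not rigid. Bun, Kothari and Thaler \cite{BKT21}, building on Sherstov \cite{She18}, used the recurrence $t\mapsto\sqrt{nt}$ to bound the approximate degree of linear-size $\mathsf{AC}^0$ circuits of depth $D$ by $\widetilde O(n^{1-2^{-D}})$. Our induction has the same shape as theirs, with characters in the role of conjunctions. Approximate degree cannot serve here, because it is already linear for majority. The idea of merging a product of counting gates into one gate, or into a sum of such gates, appears in \cite{Bei94,CP19}, and probabilistic polynomials for weighted sums appear in \cite{Sri13}. The construction of rigid matrices with an $\mathsf{NP}$ oracle is due to Alman and Chen \cite{AC19} and was strengthened in \cite{BHPT20,CLW20,HV21}. We use it as a black box.

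\section{Preliminaries}
\label{sec:pre}

\paragraph{Notation.} Let $[a:b]$ be the set of integers from $a$ to $b$, and let $[b]=[1:b]$. Logarithms are in base two, $\ind[\cdot]$ is the indicator of an event, and $|y|$ is the Hamming weight of a bit string $y$.

\subsection{Transformer}

The input is $z\in\{0,1\}^n$ with $n\ge2$, and the prompt has $m\ge n$ positions. Precision $p$ means that we fix a set $\mathcal P\subseteq\R$ of at most $2^p$ numbers and a nondecreasing rounding map $\rd:\R\to\mathcal P$. The state of a position lies in $\Sigma=\mathcal P^{dH}$, so $|\Sigma|\le2^B$ for $B=Hdp$.

The initial state $x_i^{(0)}\in\Sigma$ is an arbitrary function of at most one input bit. Both the function and the choice of the bit may depend on $i$. This allows positional encodings, repetitions and pause tokens. A Transformer \emph{on $n$ tokens} has $m=n$. Layer $\ell\in[L]$ has two parts.
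\begin{itemize}
\item {\bf Attention layer.} For each head $h\in[H]$, position $i$ has a nonempty \emph{mask} $S\subseteq[m]$ and computes
\begin{equation}
\label{eq:attention}
y_i^{(\ell,h)}=\rd\left(\frac{\sum_{j\in S}w_{ij}\,Vx_j^{(\ell-1)}}{\sum_{j\in S}w_{ij}}\right)\in\mathcal P^d,
\qquad
w_{ij}=\exp\big(\langle Qx_i^{(\ell-1)},Kx_j^{(\ell-1)}\rangle\big).
\end{equation}
Rounding is coordinatewise. The mask may depend on $\ell,h,i$, and the real matrices $Q,K,V\in\R^{d\times dH}$ may depend on $\ell,h,i,j$. An encoder has $S=[m]$ and a decoder has $S=[i]$.
\item {\bf MLP layer.} The new state is $x_i^{(\ell)}=g_i^{(\ell)}\big(x_i^{(\ell-1)},y_i^{(\ell,1)},\ldots,y_i^{(\ell,H)}\big)$, for an arbitrary function $g_i^{(\ell)}$ with values in $\Sigma$.
\end{itemize}
The output is an arbitrary Boolean function of $x_m^{(L)}$.

\paragraph{Chain of thought.} With $\tau$ steps of chain of thought, positions $m+1,\ldots,m+\tau$ are appended one at a time. For $i>m$, the state $x_i^{(0)}\in\Sigma$ is an arbitrary function of $x_{i-1}^{(L)}$, and position $i$ passes through the $L$ layers with masks contained in $[i]$. The states of earlier positions do not change. The output is a function of $x_{m+\tau}^{(L)}$. Unless stated otherwise, $\tau=0$.

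\subsection{Probabilistic degree, probabilistic rank and the hard function}

Fix a field $\F$. A random function $\widetilde G:\{0,1\}^n\to\F$ computes $G$ \emph{with error $\varepsilon$} if $\Pr[\widetilde G(z)\ne G(z)]\le\varepsilon$ for every $z$. The \emph{probabilistic degree} $\pdeg_\varepsilon(G)$ is the least $r$ such that some random polynomial, always of degree at most $r$, computes $G$ with error $\varepsilon$.

We also view a function of $z=(z',z'')$ as a matrix, whose rows are indexed by the first $\lfloor n/2\rfloor$ bits and whose columns are indexed by the rest. The \emph{probabilistic rank} $\prank_\varepsilon(G)$ is defined in the same way, with rank in place of degree.

We rely on three published results.

\begin{theorem}[{\cite[Theorem 1.2]{AW15}}]
\label{thm:aw}
There is an absolute constant $c_0\ge1$ such that, over every field and for every $K\ge1$, every symmetric Boolean function of $m$ bits has probabilistic degree at most $c_0\sqrt{mK}$ with error $2^{-K}$.
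\end{theorem}

\begin{theorem}[\cite{MTT61}]
\label{thm:muroga}
Every function $\ind[\sum_{i}a_iy_i\ge a_0]$ on $\{0,1\}^N$, with $N\ge2$ and real $a_0,\ldots,a_N$, can be written in the same form with integer coefficients of absolute value $2^{O(N\log N)}$.
\end{theorem}

\begin{theorem}[\cite{HV21}]
\label{thm:hv}
There is $f\in\ENP$ such that, for all sufficiently large even $n$, every $2^{n/2}\times2^{n/2}$ matrix over $\F_2$ of rank at most $2^{n/\log^5n}$ agrees with $f$ on at most a $\frac12+\frac1{2n}$ fraction of the entries.
\end{theorem}

Huang and Viola bound the agreement by $\frac12+2^{-\Omega(k)}$ for rank $\rho$ whenever $\log\rho\le\delta n/(k(\log n+k))$, where $\delta>0$ is a small constant. Theorem~\ref{thm:hv} is the case $k=\lceil\log^2n\rceil$. We fix this $f$ for the rest of the paper.

\section{The Polling Communication Model}
\label{sec:model}

The model below keeps one property of attention: a position sees the others only through a few sums.

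\begin{tcolorbox}[breakable,colframe=gray!50,colback=gray!10,coltitle=black,title=\textbf{The Polling Communication Model}]
\textbf{Settings.} A protocol with parameters $(m,R,C,T)$ has $m\ge2$ players, a referee and $R\ge0$ epochs. The integers $C,T\ge1$ bound the number of polls.

\medskip
\textbf{Input.} The input is $z\in\{0,1\}^n$. The initial \emph{view} $X_j^{(0)}$ of player $j$ is either one fixed bit of $z$ or empty.

\medskip
\textbf{Polls.} A \emph{poll of level $\ell$} is a tuple $P=(\phi_1,\ldots,\phi_m)$ of arbitrary $\{0,1\}$-valued functions. Its answer on input $z$ is
\[
P(z)=\sum_{j\in[m]}\phi_j\big(X_j^{(\ell)}(z)\big)\in[0:m].
\]

\textbf{Communication.} In epoch $\ell\in[R]$, each player $i$ runs $C$ polls of level $\ell-1$. It chooses each poll as a function of $X_i^{(\ell-1)}$ and the answers it has received so far. Its new view $X_i^{(\ell)}$ consists of $X_i^{(\ell-1)}$ and these $C$ answers. A player learns nothing from being polled.

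\medskip
\textbf{Output.} The referee, who has no input, runs $T$ adaptively chosen polls of level $R$ and outputs a bit.
\end{tcolorbox}

A player or the referee may use fewer polls, by padding with trivial ones. A \emph{randomized} protocol is a distribution over deterministic protocols with the same parameters.

Suppose each player can compute from its view an integer in $[0:2^\nu-1]$. Then $\nu$ polls, one for each binary digit, reveal the sum of these integers. We will use this repeatedly.

\subsection{Polling protocols simulate Transformers}

The sums in \eqref{eq:attention} have real terms of unbounded magnitude. The next lemma handles them. It is proved in Section~\ref{sec:tech}.

\begin{lemma}[Sign test]
\label{lem:sign}
Let $\Sigma$ be a finite set, and suppose the view of each player $j$ determines some $x_j\in\Sigma$. For all functions $a_1,\ldots,a_m:\Sigma\to\R$ and all $\delta\in(0,1/2]$, a randomized adaptive strategy decides whether $\sum_ja_j(x_j)\ge0$, with error probability at most $\delta$, using
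\[
O\Big(\log(m|\Sigma|)\cdot\log\frac{m\log(2|\Sigma|)}{\delta}\Big)
\]
polls.
\end{lemma}

\begin{lemma}[Reduction from Transformers to polling]
\label{lem:reduction}
Let $G$ be computed by an $L$-layer Transformer of size $B$, with $m$ prompt positions and $\tau\ge0$ steps of chain of thought. For every $\varepsilon\in(0,1/2]$, a randomized polling protocol with parameters $(m,L-1,C,T)$ computes $G$ with error $\varepsilon$, where
\[
C=O\Big(B^2\log^2\frac{(m+\tau)BL}{\varepsilon}\Big),\qquad
C\ge\max\{B,\log(1/\varepsilon)\},\qquad
T=2C(\tau L+1).
\]
\end{lemma}

\begin{proof}
Player $i$ simulates position $i$ and will know $x_i^{(\ell)}$ after epoch $\ell$. This is true for $\ell=0$.

Suppose it is true for $\ell-1$, and fix a head and a coordinate of \eqref{eq:attention}. Before rounding, this coordinate equals $y=\sum_jw_jv_j/\sum_jw_j$, where $w_j=0$ outside the mask and $\sum_j w_j>0$. Once $x_i^{(\ell-1)}$ is given, $w_j$ and $v_j$ are known real functions of $x_j^{(\ell-1)}$.

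Since $\rd$ is nondecreasing, for each $r\in\mathcal P$ the condition $\rd(y)\ge r$ is either constant or has the form $y\ge\beta$ or $y>\beta$. We have
\[
y\ge\beta\iff\sum_jw_j(v_j-\beta)\ge0,
\qquad
y\le\beta\iff\sum_jw_j(\beta-v_j)\ge0,
\]
so one sign test decides the condition. Binary search over $\mathcal P$ finds $\rd(y)$ with $p$ tests. Thus $Hdp=B$ tests give the outputs of all heads, and player $i$ applies $g_i^{(\ell)}$ by itself. The binary search returns an element of $\mathcal P$ even when a test errs, so the computed states always lie in $\Sigma$.

After $L-1$ epochs, the view of player $j$ determines all of $x_j^{(0)},\ldots,x_j^{(L-1)}$. The referee reads $x_m^{(L-1)}$ with $B$ polls and computes $x_m^{(L)}$ with $B$ sign tests. It then simulates the $\tau$ generated positions in order, with $B$ sign tests for each of their layers. The terms that generated positions contribute to these sums are already known to the referee, who adds them to $a_1$ as a constant.

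There are at most $BL(m+\tau)$ tests in total. We run each with fresh randomness and error $\delta=\varepsilon/(BL(m+\tau))$, so that all succeed with probability at least $1-\varepsilon$. As $|\Sigma|\le2^B$, Lemma~\ref{lem:sign} shows that $B$ tests take at most $C$ polls, for some $C$ as in the statement. The referee uses at most $B+C+\tau LC\le T$ polls.
\end{proof}

\begin{remark}
Another common convention rounds every summand in \eqref{eq:attention} to a $p$-bit fixed-point number and then adds exactly. In that case $H(d+1)p\le2B$ polls reveal all numerators and denominators. The proofs below then give $B^2$ in place of $B^4$, and the bound of Theorem~\ref{thm:main} improves to $n^{2^{-L}}/\polylog(n)$.
\end{remark}

\section{Polling Protocols Are Not Rigid}
\label{sec:main}

All our results follow from the next theorem.

\begin{theorem}
\label{thm:polling}
Let $F:\{0,1\}^n\to\{0,1\}$ be computed by a deterministic polling protocol with parameters $(m,R,C,T)$, and let $\varepsilon\in(0,1/2]$. With $c_0$ from Theorem~\ref{thm:aw}, put
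\[
\lambda=\big\lceil\log\big((m+2)(R+1)\big)\big\rceil,\qquad A=100c_0^2(R+1)^2\lambda^4,
\]
and, for $t\ge0$,
\[
K_t=A\cdot(C^2m)^{1-2^{-t}}\cdot\big(T+\log(1/\varepsilon)\big)^{2^{-t}} .
\]
Then, over every field, $\log\prank_\varepsilon(F)\le K_R$ and $\pdeg_\varepsilon(F)\le K_{R+1}$.
\end{theorem}

For a randomized protocol with error $\varepsilon'$, the same bounds hold with error $\varepsilon+\varepsilon'$: sample the protocol first, and then apply the theorem. Before proving Theorem~\ref{thm:polling}, we derive the results on Transformers.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Apply Lemma~\ref{lem:reduction} with $\tau=0$, and then Theorem~\ref{thm:polling}, each with error $\varepsilon/2$. We have $R=L-1$ and $T+\log(2/\varepsilon)\le3C$. Hence $K_t\le3AC^2m^{1-2^{-t}}$, where $3AC^2\le B^4(L\log(mB/\varepsilon))^{O(1)}$. Take $t=L$ for the degree and $t=L-1$ for the rank.
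\end{proof}

Theorem~\ref{thm:main} is the case $m=n$, $\tau=0$ of the following tradeoff.

\begin{theorem}[Size, padding and chain of thought]
\label{thm:tradeoff}
Let $n$ be even and sufficiently large, and let $n\le m\le n^2$. If an $L$-layer Transformer of size $B$, with $m$ prompt positions and $\tau$ steps of chain of thought, predicts $f$, then
\[
B^4\cdot m^{1-\gamma}\cdot(\tau+1)^{\gamma}\ \ge\ \frac{n}{\log^{20}n},\qquad\text{where }\gamma=2^{1-L}.
\]
\end{theorem}

\begin{proof}
The inequality is immediate if $B>n$ or $\tau>n$. It is also immediate if $L>\log n$, since then $m^{1-\gamma}\ge n^{1-2/n}\ge n/2$. Assume that none of these holds.

Apply Lemma~\ref{lem:reduction} and Theorem~\ref{thm:polling} over $\F_2$, each with $\varepsilon=1/(4n)$. Then $A=O(\log^6n)$, $C=O(B^2\log^2n)$ and $T+\log(1/\varepsilon)\le3CL(\tau+1)$. So the function $G$ computed by the Transformer satisfies
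\begin{equation}
\label{eq:rank}
\log\prank_{1/(2n)}(G)\le3ALC^2m^{1-\gamma}(\tau+1)^\gamma
=O(\log^{11}n)\cdot B^4m^{1-\gamma}(\tau+1)^\gamma .
\end{equation}
By averaging, some fixed matrix of rank at most $\prank_{1/(2n)}(G)$ differs from $G$ on at most a $\frac1{2n}$ fraction of the entries. This matrix agrees with $f$ on more than a $\frac12+\frac1{2n}$ fraction. By Theorem~\ref{thm:hv}, the right side of \eqref{eq:rank} exceeds $n/\log^5n$, and the claim follows.
\end{proof}

\subsection{Eliminating epochs via induction}

We now fix the protocol, the error $\varepsilon$ and the field $\F$ of Theorem~\ref{thm:polling}.

\paragraph{Parameters.} The definition of $K_t$ gives
\begin{equation}
\label{eq:recurrence}
K_{t+1}=\sqrt{AC^2m\cdot K_t}=10c_0(R+1)C\lambda^2\sqrt{mK_t}.
\end{equation}
In particular, $K_t>m$ implies $K_{t+1}>m$. The function $F$ depends on at most $m$ input bits, so its degree is at most $m$ and its rank is at most $2^m$. Theorem~\ref{thm:polling} is therefore trivial unless
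\begin{equation}
\label{eq:small}
K_t\le m\qquad\text{for all }t\in[0:R],
\end{equation}
which we assume from now on.

Choose $q\in\{m+1,m+2\}$ so that $q\ne0$ in $\F$. Let $\omega$ be a primitive $q$-th root of unity, and let $\K=\F(\omega)$. Then $[\K:\F]\le q$, and each of $q$, $m+1$, $R+1$ and $\lambda$ is at most $2^\lambda$.

\begin{definition}[Characters and sparsity]
A \emph{character of level $\ell$} is a function $\chi:\{0,1\}^n\to\K$ of the form
\[
\chi(z)=\omega^{\sum_{j\in[m]}c_j(X_j^{(\ell)}(z))},
\]
where each $c_j$ maps views to $[0:q-1]$. A function is \emph{$N$-sparse at level $\ell$} if it is a $\K$-linear combination of at most $N$ characters of level $\ell$. A function is \emph{local at level $\ell$} if it is a $\K$-valued function of $X_i^{(\ell)}(z)$ for a single player $i$.
\end{definition}

Adding exponents modulo $q$ shows that a product of characters of level $\ell$ is a character of level $\ell$. So the product of an $N$-sparse and an $N'$-sparse function of the same level is $NN'$-sparse.

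\begin{lemma}[Main Lemma]
\label{lem:main}
For every $t\in[0:R]$ there is a random function $F_t:\{0,1\}^n\to\K$ with the following guarantees.
\begin{itemize}
\item {\bf (Few characters)} $F_t$ is always $\varepsilon2^{K_t-3\lambda}$-sparse at level $R-t$.
\item {\bf (Small error)} $F_t$ computes $F$ with error $t\cdot\varepsilon2^{-\lambda}$.
\end{itemize}
\end{lemma}

In the proof, $X_j^{(\ell)}(z)$ always denotes the true view in the fixed protocol. We never evaluate a polynomial on an approximate view, so the errors of different steps simply add up.

\subsection{The initial step}

\begin{lemma}
\label{lem:fourier}
Let $P_1,\ldots,P_k$ be polls of level $\ell$, and let $a_1,\ldots,a_k\in[0:m]$. Then $\prod_{i\in[k]}\ind[P_i(z)=a_i]$ is $2^{\lambda k}$-sparse at level $\ell$.
\end{lemma}

\begin{proof}
Since $|P_i(z)-a_i|\le m<q$, we have
\[
\ind[P_i(z)=a_i]=\frac1q\sum_{e=0}^{q-1}\omega^{-ea_i}\cdot\omega^{eP_i(z)} .
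\]
Each $\omega^{eP_i(z)}$ is a character of level $\ell$. So each factor is $q$-sparse, and $q\le2^\lambda$.
\end{proof}

We take $F_0=F$. A sequence of $T$ answers determines the polls that the referee runs while receiving those answers. By Lemma~\ref{lem:fourier}, the indicator that the referee receives this sequence is $2^{\lambda T}$-sparse at level $R$. The function $F$ is the sum of these indicators over the accepting sequences, of which there are at most $(m+1)^T\le2^{\lambda T}$. Hence $F$ is $2^{2\lambda T}$-sparse at level $R$. Finally, $A\ge5\lambda$ gives
\[
K_0=A\big(T+\log(1/\varepsilon)\big)\ge2\lambda T+3\lambda+\log(1/\varepsilon).
\]
This proves Lemma~\ref{lem:main} for $t=0$.

\subsection{Inductive step}

Suppose $F_t$ has been constructed for some $t<R$. We first replace its characters by products of few local functions. We then express each local function in the characters of the previous level.

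\subsubsection{Step 1: From characters to products of local functions}

\begin{lemma}
\label{lem:degree}
Let $\chi$ be a character of level $\ell$, let $K\ge1$, and put $u=c_0\lambda\sqrt{mK}$. There is a random function $\widetilde\chi$ that computes $\chi$ with error $2^{2\lambda-K}$ and is always a linear combination of at most $2^{\lambda u}$ terms, each a product of at most $u$ functions that are local at level $\ell$.
\end{lemma}

\begin{proof}
Write each exponent in binary, as $c_j=\sum_{b=0}^{\lambda-1}2^bc_{j,b}$. Let $y_b\in\{0,1\}^m$ be the vector whose $j$-th entry is $c_{j,b}(X_j^{(\ell)}(z))$. Every entry of $y_b$ is a local function, and
\[
\chi(z)=\prod_{b=0}^{\lambda-1}\omega^{2^b|y_b|}
=\prod_{b=0}^{\lambda-1}\ \sum_{a=0}^m\omega^{2^ba}\cdot\ind\big[|y_b|=a\big].
\]
Each indicator is a symmetric Boolean function of $y_b$. Replace it by a random polynomial from Theorem~\ref{thm:aw}, with error $2^{-K}$ and degree at most $r=\lfloor c_0\sqrt{mK}\rfloor$. Call the result $\widetilde\chi$. For each $z$, the probability that some replacement is wrong is at most $\lambda(m+1)2^{-K}\le2^{2\lambda-K}$.

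Each of the $\lambda$ factors is now a polynomial of degree at most $r$ in $m$ variables, so it has at most $(m+1)^r\le2^{\lambda r}$ monomials. Multiplying out gives at most $2^{\lambda^2r}\le2^{\lambda u}$ terms, each with at most $\lambda r\le u$ local factors.
\end{proof}

\subsubsection{Step 2: From local functions to the previous level}

\begin{lemma}
\label{lem:local}
For $\ell\in[R]$, every function that is local at level $\ell$ is $2^{4\lambda RC}$-sparse at level $\ell-1$.
\end{lemma}

\begin{proof}
A function of $X_i^{(\ell)}$ is a linear combination of the indicators $\ind[X_i^{(\ell)}=\xi]$. A view consists of at most one input bit and $\ell C$ answers, so there are at most $2^{1+\lambda RC}$ values $\xi$.

Write $\xi=(\xi',a_1,\ldots,a_C)$, where $\xi'$ is the view before epoch $\ell$. For $k\in[C]$, let $P_k$ be the poll that player $i$ runs when its view is $\xi'$ and its answers so far are $a_1,\ldots,a_{k-1}$. Let $P_0$ be the poll with $\phi_i(X)=\ind[X=\xi']$ and $\phi_j=0$ for $j\ne i$. These are fixed polls of level $\ell-1$, and
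\[
\ind\big[X_i^{(\ell)}(z)=\xi\big]=\ind[P_0(z)=1]\cdot\prod_{k\in[C]}\ind[P_k(z)=a_k].
\]
By Lemma~\ref{lem:fourier}, this indicator is $2^{\lambda(C+1)}$-sparse at level $\ell-1$. It remains to note that $1+\lambda RC+\lambda(C+1)\le4\lambda RC$.
\end{proof}

\subsubsection{Completing the induction}

Sample $F_t$, together with its expression as a combination of at most $\varepsilon2^{K_t-3\lambda}$ characters. Apply Lemma~\ref{lem:degree} with $K=K_t$ to each of these characters, using fresh randomness. Let $F_{t+1}$ be the resulting function.

\paragraph{Small error.} Fix $z$ and condition on $F_t$. By a union bound over the characters,
\begin{equation}
\label{eq:error}
\Pr[F_{t+1}(z)\ne F_t(z)]\le\varepsilon2^{K_t-3\lambda}\cdot2^{2\lambda-K_t}=\varepsilon2^{-\lambda}.
\end{equation}
So $F_{t+1}$ computes $F$ with error $(t+1)\varepsilon2^{-\lambda}$.

\paragraph{Few characters.} Put $u=c_0\lambda\sqrt{mK_t}$. Each character was replaced by at most $2^{\lambda u}$ terms. Each term is a product of at most $u$ local functions, so by Lemma~\ref{lem:local} it is $2^{4\lambda RCu}$-sparse at level $R-t-1$. Hence $F_{t+1}$ is a combination of at most
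\[
\varepsilon2^{-3\lambda}\cdot2^{K_t+(\lambda+4\lambda RC)u}
\]
characters of level $R-t-1$. By \eqref{eq:recurrence},
\[
(\lambda+4\lambda RC)\,u\le5c_0(R+1)C\lambda^2\sqrt{mK_t}=K_{t+1}/2 .
\]
By \eqref{eq:small} and \eqref{eq:recurrence}, we also have $K_t\le\sqrt{mK_t}\le K_{t+1}/2$. So $F_{t+1}$ is $\varepsilon2^{K_{t+1}-3\lambda}$-sparse at level $R-t-1$, which proves Lemma~\ref{lem:main}.

\begin{proof}[Proof of Theorem~\ref{thm:polling}]
Fix an $\F$-linear map $\pi:\K\to\F$ with $\pi(1)=1$. It fixes $0$ and $1$, so composing with $\pi$ does not increase the error of any random function for $F$.

\emph{Rank.} An initial view depends on at most one input bit. So any scalar multiple of a character of level $0$ factors as $\alpha(z')\beta(z'')$, with $\alpha$ and $\beta$ taking values in $\K$. Write $\alpha(z')=\sum_e\alpha_e(z')\zeta_e$ in a basis $(\zeta_e)$ of $\K$ over $\F$. Then
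\[
\pi\big(\alpha(z')\beta(z'')\big)=\sum_e\alpha_e(z')\cdot\pi\big(\zeta_e\,\beta(z'')\big)
\]
has rank at most $[\K:\F]\le2^\lambda$ over $\F$. By Lemma~\ref{lem:main}, the matrix $\pi\circ F_R$ has rank at most $2^\lambda\cdot\varepsilon2^{K_R-3\lambda}\le2^{K_R}$. Its error is at most $R\varepsilon2^{-\lambda}\le\varepsilon$.

\emph{Degree.} Apply Lemma~\ref{lem:degree} once more, with $K=K_R$, to each character of $F_R$. As in \eqref{eq:error}, the total error is at most $(R+1)\varepsilon2^{-\lambda}\le\varepsilon$. A local function of level $0$ is affine in one input bit. So we obtain a polynomial over $\K$ of degree at most $c_0\lambda\sqrt{mK_R}\le K_{R+1}$. Monomials take only the values $0$ and $1$ on $\{0,1\}^n$, so applying $\pi$ to the coefficients has the same effect as applying it to the values. This gives the required polynomial over $\F$.
\end{proof}

\subsection{Proof of the sign test}
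\label{sec:tech}

The proof adapts the binary search in Nisan's protocol for threshold gates \cite{Nis93}; see also \cite{Vio15}.

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
The condition $\sum_ja_j(x_j)\ge0$ is a threshold function of the $N=m|\Sigma|$ bits $\ind[x_j=\sigma]$. Apply Theorem~\ref{thm:muroga}, and subtract the resulting threshold from every weight of player $1$. We may thus assume that the $a_j$ take integer values with $|a_j|<2^\Lambda$, for a positive integer $\Lambda=O(N\log N)$.

For $k\in[0:\Lambda]$, put $b_{j,k}=\lfloor a_j(x_j)/2^k\rfloor$ and $S_k=\sum_jb_{j,k}$. We want the sign of $S_0$. We have $-m\le S_\Lambda\le0$, and for $k<\Lambda$,
\begin{equation}
\label{eq:scales}
S_k\le S_0/2^k<S_k+m,\qquad 2S_{k+1}\le S_k\le2S_{k+1}+m .
\end{equation}

\emph{Searching with probes.} A \emph{probe} at $k$ returns $S_k$ if $|S_k|\le3m$, and returns ``large'' otherwise. Call $k$ \emph{small} if $|S_k|\le m$. A probe tells us whether $k$ is small, and $\Lambda$ is always small.

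First probe $0$. If it is small, we know $S_0$. Otherwise binary search finds, with $\lceil\log\Lambda\rceil$ probes, some $k$ that is not small while $k+1$ is small. By \eqref{eq:scales} we have $-2m\le S_k\le3m$, so a probe at $k$ returns $S_k$. If $S_k>m$, then $S_0>0$. If $S_k<-m$, then $S_0<2^k(S_k+m)<0$. In all, $J=\lceil\log\Lambda\rceil+2=O(\log N)$ probes suffice.

\emph{Implementing a probe.} Let $\{\cdot\}$ denote the fractional part, and $\|\cdot\|$ the distance to the nearest integer. Draw $\theta$ uniformly from $[0,1)$. With $\nu$ polls we learn
\[
\rho=2^{-\nu}\sum_{j\in[m]}\big\lfloor2^\nu\{\theta b_{j,k}\}\big\rfloor,
\qquad\text{which satisfies}\qquad\|\rho-\theta S_k\|\le m2^{-\nu}.
\]
Return an integer $v\in[-3m:3m]$ with $\|\rho-\theta v\|\le m2^{-\nu}$ if there is one, and ``large'' otherwise.

If $|S_k|\le3m$, then $v=S_k$ qualifies. A value $v\ne S_k$ qualifies only if $\|\theta(S_k-v)\|\le2m2^{-\nu}$. As $S_k-v$ is a nonzero integer, $\theta(S_k-v)$ is uniform modulo $1$, so this has probability at most $4m2^{-\nu}$. There are at most $7m$ candidates $v$, so the probe errs with probability at most $28m^22^{-\nu}$.

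Take $\nu=\lceil\log(28m^2J/\delta)\rceil$ and a fresh $\theta$ for each probe, and answer arbitrarily if the probes are inconsistent. The total error is at most $\delta$, and the number of polls is at most $J\nu$, which is within the claimed bound.
\end{proof}

\appendix
\section{Missing proofs from Section~\ref{sec:application}}
\label{app:missing}

\begin{proof}[Proof of Corollary~\ref{cor:circuit}]
Both claims are trivial if $s>n^2$, so assume $s\le n^2$. We use $m=n+s$ players: one for each input, holding that bit, and one for each gate, starting with an empty view. The depth of a gate is the length of the longest path to it from an input. Constant gates need no polls.

A gate of depth $\ell\le D-1$ finds its value in epoch $\ell$, when the values of its predecessors are determined by their views. For a symmetric gate, each predecessor contributes an integer in $[0:n^2]$ to the number of ones on the input wires, so $O(\log n)$ polls suffice. For a threshold gate, we use Lemma~\ref{lem:sign} with $\Sigma=\{0,1\}$ and $\delta=1/(4ns)$, which takes $O(\log^2n)$ polls. The referee evaluates the output gate in the same way.

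This is a randomized protocol with $R=D-1$, $C=T=O(\log^2n)$ and error $1/(4n)$. Apply Theorem~\ref{thm:polling} with $\varepsilon=1/(4n)$. Since $D$ is constant, $A=O(\log^4n)$, and so
\[
K_t=O(\log^8n)\cdot m^{1-2^{-t}} .
\]
Taking $t=D$ gives the bound on the probabilistic degree.

Now suppose the circuit predicts $f$. As in the proof of Theorem~\ref{thm:tradeoff}, Theorem~\ref{thm:hv} forces $K_{D-1}>n/\log^5n$. Hence $(n+s)^{1-2^{1-D}}\ge n/O(\log^{13}n)$. The lower bound on $s$ follows, because
\[
\frac1{1-2^{1-D}}=1+\frac1{2^{D-1}-1}
\]
is a constant in $(1,2]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pause}]
There is nothing to prove if $m>n^2$. Otherwise, Theorem~\ref{thm:tradeoff} with $\tau=0$ and $B=n^{o(1)}$ gives $m^{1-2^{1-L}}\ge n^{1-o(1)}$, which is the claimed bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cot}]
Put $\gamma=2^{1-L}$. Since $m^{1-\gamma}\le n^{1-\gamma}\cdot(m/n)$, Theorem~\ref{thm:tradeoff} gives
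\[
\tau+1\ \ge\ \frac{n}{\big(B^4\cdot(m/n)\cdot\log^{20}n\big)^{2^{L-1}}}.
\]
For constant $L$, the denominator is $n^{o(1)}$ in the first case and $\polylog(n)$ in the second.
\end{proof}

\end{document}
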